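# Factored MDPs with Unknown In-Degree and Arbitrary Irrelevant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for factored Markov decision processes (MDPs) of unknown structure require a known bound on the number of parents of every feature, or assumptions under which wrong parent sets can be detected. Whether such assumptions are necessary has been an open problem. We answer it for the average-reward criterion. Suppose that, among $d$ features, those that can influence the reward have at most $m$ parents each, while the others are arbitrary and may be adversarial. We give an algorithm that knows neither $m$ nor the relevant features. For any chosen $\Lambda>0$, its regret after $T$ steps is $\Lambda+\widetilde O(d^{m+1}DT/\Lambda)$, where $D$ bounds the diameter of the relevant part and the alphabet and action set are fixed. A lower bound matches this trade-off up to a factor of order $d$ and logarithms. It shows that not knowing $m$ raises the coefficient of $\sqrt T$ from $d^{m/2+O(1)}$ to $d^{m-O(1)}$. The algorithm uses the usual conditional independence between the next value of a relevant feature and those of the other features. We prove that this cannot be dropped. If irrelevant features may be correlated with relevant ones within a time step, the regret is linear for $\exp\{\Omega(d^{1/3})\}$ steps, even when $m=2$.

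*Keywords:* Reinforcement learning, Factored MDP, Feature selection, Structure learning, Regret lower bounds

## 1 Introduction

A factored MDP describes its state by $d$ features, each updated from a few parent features. There are exponentially many states, yet a good policy can be learned in a number of steps polynomial in $d$ when every feature has boundedly many parents (Kearns and Koller, 1999). This remains true when the parents are unknown (Strehl et al., 2007; Rosenberg and Mansour, 2021).

These guarantees ask the user for a number $m$ that bounds the in-degree of *every* feature. Such a number is rarely known. Moreover, a state assembled from all available measurements includes features that never affect the reward, and there is no reason for their dynamics to be simple. One such feature with $d$ parents makes the guarantees exponential in $d$.

Chakraborty and Stone (2011) and Guo and Brunskill (2017) removed the knowledge of $m$ under additional assumptions. The latter also obtained bounds in terms of the in-degree of the necessary features alone. Discussing both papers, Rosenberg and Mansour (2021, Appendix B) posed the open problem of "whether additional assumptions are indeed necessary".

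We resolve this problem with three results.

(i) No additional assumption is needed for $\sqrt T$ regret with a coefficient $d^{O(m)}$. This holds even when $m$ bounds only the in-degree of the necessary features and an adversary controls the rest.

(ii) Additional assumptions *are* needed to retain the regret available for known $m$. Without them, the exponent of $d$ doubles, up to an additive constant.

(iii) If irrelevant features can share noise with necessary ones, no learner has a polynomial guarantee, even at in-degree two.

All three results concern regret. Our planning step takes exponential time, and we make no computational claim.

### 1.1 Related Work

For known structure, regret bounds were established by Osband and Van Roy (2014) and sharpened by Tian et al. (2020) and Chen et al. (2021). For unknown structure with a known bound on all in-degrees, Strehl et al. (2007) and Diuk et al. (2009) gave sample complexity bounds. Rosenberg and Mansour (2021) gave an oracle-efficient algorithm with $\sqrt T$ regret. We borrow their device of revealing the next state one feature at a time while the planner chooses among the surviving parent sets.

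The work closest to ours in its goal is Guo and Brunskill (2017). They assume that a wrong parent set can be exposed by comparing it with larger ones. We make no such assumption and do not try to recover the graph. Efroni et al. (2022) allow complicated irrelevant features, but these must evolve independently of the actions and of the relevant features. Ours may depend on both.

Maillard et al. (2013) and Ortner et al. (2019) select among state representations by setting aside one that fails to deliver its promised reward. Their bounds are polynomial in the number of candidates, which is $2^d$ for feature selection. Such dependence is unavoidable for unstructured candidates (Modi et al., 2020, Appendix B). We apply their principle to single rows of conditional probability tables.

Regret balancing (Abbasi-Yadkori et al., 2020) adapts to unknown parameters, but it needs a valid base algorithm, which was not available for arbitrary irrelevant features. The form of our trade-off, and the argument for its necessity, follow the bandit frontier of Lattimore (2015).

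Our planner uses the exponential utility of Howard and Matheson (1972) and a span constraint as in Bartlett and Tewari (2009). O'Donoghue (2021) explores with a risk-seeking exponential utility. Ours is risk-averse, which turns the reward shortfall into a sum of log-likelihood ratios. The last lower bound embeds a secure multiplication protocol (Ben-Or et al., 1988; Cramer et al., 2000), with outputs masked as in Chaum (1988).

### 1.2 Organization of the Paper

Section 2 defines the model, and Section 3 explains why the usual ways of validating a model fall short. Section 4 gives the algorithm. Section 5 states the upper bound and the two lower bounds. All proofs are in the Supplementary Materials.

## 2 Preliminaries: Factored Dynamics, Necessary Features and Regret

Write $[n]=\{1,\dots,n\}$. There are $d$ features with values in $[W]$, where $W\ge2$, and $A$ actions. At time $t$ the learner observes $X_t\in[W]^d$ and chooses $a_t\in[A]$. It then observes $X_{t+1}$ and earns $r_t=r(X_{t+1})\in[0,1]$. There are no resets. The function $r$ is known; Section B explains how unknown rewards fit this model.

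Let $\mathcal F_t$ be the history up to and including $a_t$. We write $x_P$ for the subvector of $x$ indexed by $P$, and $x_{<j}$ for its first $j-1$ coordinates.

**Condition 1 (Sparse necessary features).** There is a set $G\subseteq[d]$ such that $r(x)$ depends only on $x_G$. Each $j\in G$ has a parent set $P_j\subseteq G$ with $|P_j|\le m$ and a table $p_j$, such that
$$\mathbb P(X_{t+1,G}=y\mid\mathcal F_t)=\prod_{j\in G}p_j(y_j\mid X_{t,P_j},a_t).$$

We call the features in $G$ *necessary* and the others *irrelevant*. The subvector $X_{t,G}$ is a sufficient state in the sense of Ma et al. (2023, Definition 1 and Proposition 2). It forms an MDP, which we call the *reduced MDP*. Irrelevant features need not be sparse, Markov or stationary.

**Condition 2 (No shared noise).** For every $j\in G$, the conditional law of $X_{t+1,j}$ given $\mathcal F_t$ and $X_{t+1,<j}$ is $p_j(\cdot\mid X_{t,P_j},a_t)$.

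In the standard factored model all next features are conditionally independent, so Condition 2 is automatic. It also holds when an adversary chooses the irrelevant part of $X_{t+1}$ from the whole past without seeing the necessary part. Features computed from the necessary part are allowed too, provided they are listed after it.

Let $V_n(x)$ be the optimal expected $n$-step reward of the reduced MDP started at $x$.

**Condition 3 (Bounded transient).** There are $\lambda^*$ and $D\ge1$ such that $|V_n(x)-n\lambda^*|\le D$ for all $n$ and $x$.

This holds whenever the reduced MDP has diameter at most $D$, or more generally an optimal bias function of span at most $D$ (Bartlett and Tewari, 2009; Jaksch et al., 2010). Nothing is required of the diameter of the full process.

By backward induction, observing the irrelevant features cannot raise the expected $n$-step reward above $V_n$. We therefore define
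$$\mathrm{Reg}_T=T\lambda^*-\sum_{t=1}^Tr_t .$$
The learner is not given $G$, the parent sets, the tables, $m$ or $D$.

## 3 Three Ways to Validate a Model

**Testing parent sets.** One can accept a parent set when no slightly larger set predicts better. The analysis of this test compares a wrong set with its union with the true set. An irrelevant feature, however, has no small true set. A parity of many uniform bits passes every such test as a fair coin, although it is determined by the state.

**Testing subsets.** One can treat each subset of features as a candidate state and check whether it delivers the reward it promises. This is valid, but each failure may remove only one of $2^d$ candidates.

**Proposed approach.** We split the gap between promised and delivered value into one term per feature. Each term is charged to the table row on which the planner relied, and a row is retired when its total charge is too large. An inaccurate row may survive forever, but only if it costs little reward. The total loss is then controlled by the number of rows, and Condition 2 ensures that no correct row is retired.

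## 4 AUDIT: Planning with Audited Table Rows

The algorithm, which we call AUDIT, takes the horizon $T$, a failure probability $\delta\in(0,1)$ and a budget $\Lambda>0$.

A *row of level $m$* is a tuple $z=(j,P,w,a)$ with $j\in[d]$, $P\subseteq[d]$, $|P|\le m$, $w\in[W]^P$ and $a\in[A]$. It represents the hypothesis that feature $j$ has a fixed next-step law whenever $x_P=w$ and $a$ is played. The number of such rows is
$$K_m=dA\sum_{i\le m}\binom diW^i .$$
Set
$$J=1+\lceil\log_2T\rceil,\qquad \beta_m=(W+1)\log(T+1)+\log(2K_m/\delta),$$
$$C_m=160(m+1)(m+2)K_m\beta_mJ,\qquad \eta_m=\frac{C_m}{10\Lambda}.$$
Note that $\beta_m\ge2$. AUDIT uses all levels $m\in\{0,\dots,d\}$ with $\eta_m\le1/2$, and acts arbitrarily if there are none. Each level keeps its own records. Ties are broken by a fixed rule.

**Step 1: Bookkeeping.** Each row $z$ of level $m$ has a list of $n_z$ recorded values and a debt. Initially the list is empty, the debt is zero and the row is *live*.

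If $n_z\ge1$, let $\bar n_z$ be the largest power of two not exceeding $n_z$, and let $\hat p_z$ be the empirical law of the first $\bar n_z$ values. If $n_z=0$, let $\bar n_z=1$ and let $\hat p_z$ be uniform. The bonus of the row is $b_z=4\beta_m/\bar n_z$. For $g\in\mathbb R^W$, define
$$\Phi_z(g)=\min\Big\{\max_v g(v),\ \ b_z-\log\langle\hat p_z,e^{-g}\rangle\Big\}.$$
This map is continuous and monotone, and it takes values in $[\min g,\max g]$.

**Step 2: Planning.** Fix a level $m$, a function $\phi:[W]^d\to[0,1/2]$ and a state-action pair $(x,a)$. Put $g_d(y)=\eta_mr(y)+\phi(y)$. For $j=d,\dots,1$ and $y\in[W]^{j-1}$, put
$$g_{j-1}(y)=\max_z\Phi_z\big(g_j(y,\cdot)\big),\tag{1}$$
where $z$ ranges over the live rows of level $m$ of the form $(j,P,x_P,a)$. If there is no such row, put $g_{j-1}(y)=\min_vg_j(y,v)$. All these values lie in $[0,1]$.

Write $Q_\phi(x,a)=g_0$. The *index* of level $m$ is
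$$\gamma_m=\frac1{\eta_m}\max_\phi\ \min_x\Big\{\max_aQ_\phi(x,a)-\phi(x)\Big\}.\tag{2}$$
The maximum is attained by compactness.

**Step 3: Acting and charging.** At the start of an epoch, choose the level $m$ with the largest index and a maximizer $\phi$ in (2). Throughout the epoch, play $a_t\in\arg\max_aQ_\phi(X_t,a)$.

After observing $X_{t+1}$, take the functions $g_j$ that were computed for $(X_t,a_t)$. For each $j$, let $z$ be the row attaining (1) at $y=X_{t+1,<j}$, if there is one, and let $g=g_j(X_{t+1,<j},\cdot)$. *Charge* $z$ by adding
$$\ell=-\log\langle\hat p_z,e^{-g}\rangle-g(X_{t+1,j})\in[-1,1]\tag{3}$$
to its debt and then appending $X_{t+1,j}$ to its list.

A row whose debt exceeds $10\beta_mJ$ is retired permanently. The epoch ends after any step in which a row is retired or the length of a list becomes a power of two.

## 5 Theoretical Results

### 5.1 Regret Bound

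**Theorem 1 (Regret).** *Suppose Conditions 1 to 3 hold with parameters $m\le d$ and $D$. For every $\Lambda>0$, with probability at least $1-\delta$, AUDIT satisfies*
$$\mathrm{Reg}_T\le\Lambda+\frac{C_mDT}{\Lambda}.$$

For $m\ge1$ we have $C_m=\widetilde O\{dAW(edW/m)^m\}$, where $\widetilde O$ hides logarithms and powers of $m$. Three choices of $\Lambda$ are of interest.

- **No prior knowledge.** Taking $\Lambda=\sqrt T$ gives regret at most $(1+C_mD)\sqrt T$, for whichever $m$ and $D$ the environment satisfies.
- **Known bounds on $m$ and $D$.** Taking $\Lambda=\sqrt{C_mDT}$ gives regret at most $2\sqrt{C_mDT}$.
- **A target accuracy $\varepsilon$.** Taking $\Lambda=\varepsilon T/2$ gives average reward at least $\lambda^*-\varepsilon$ whenever $T\ge4C_mD/\varepsilon^2$. This is the horizon required by the second choice, but it needs no knowledge of $m$ or $D$.

### 5.2 The Price of an Unknown In-Degree

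Fix $d$, $A$ and $D$. Let $\mathfrak M(m)$ be the class of MDPs with $d$ binary, conditionally independent features, each of in-degree at most $m$, that satisfy Conditions 1 to 3.

**Theorem 2 (Trade-off).** *Let $m\ge3$, $d\ge9m$, $A\ge4$ and $\Lambda\ge D\ge(m+1)\log_2d$. Put $N=(A/4)\{d/(7m)\}^m$. If a learner has $\mathbb E\,\mathrm{Reg}_T\le\Lambda$ on all of $\mathfrak M(3)$, then on some member of $\mathfrak M(m)$ it has*
$$\mathbb E\,\mathrm{Reg}_T\ge\min\Big\{\frac{3T}{16},\ \frac{NDT}{8192\Lambda}\Big\}-\frac D2 .$$

For binary features, $C_m/N$ is at most $d\,2^{O(m)}$ times logarithms. The trade-off in Theorem 1 is therefore optimal up to this factor.

Two consequences follow. First, suppose $T\ge2^{14}ND$ and take $\Lambda=\sqrt{NDT}/128$. Theorem 2 shows that the minimax regret on $\mathfrak M(m)$ is at least $\sqrt{NDT}/128$. So for known, fixed $m$, the exponent of $d$ in the coefficient of $\sqrt T$ lies between $m/2$ and $(m+1)/2$.

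Second, consider a learner with regret at most $d^c\sqrt T$ at in-degree three. For large $T$, it has regret of order at least $d^{m-c}\sqrt T$ at in-degree $m$. Theorem 1 attains the exponent $m+1$ without knowing $m$.

### 5.3 Irrelevant Features That Share Noise

Under Conditions 1 and 3 alone, a learner who is told $G$ can discard the other features and apply Theorem 1. The next result shows that a learner who is not told $G$ can need exponentially many steps.

**Theorem 3 (Shared noise).** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large $d$, there is a finite family of time-homogeneous MDPs with $d$ binary features and three actions such that:*

1. *every member satisfies Condition 1 with $m=2$ and Condition 3 with $D\le Cd^{1/3}$;*
2. *the next-step law of each single feature, necessary or not, depends only on the action and at most two features;*
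3. *for every learner and every $T\le2^{cd^{1/3}}$, some member has $\mathbb E\,\mathrm{Reg}_T\ge T/8$.*

In particular, no bound of the form $\mathrm{poly}(d,D)\,T^{\alpha}$ with $\alpha<1$ is possible without Condition 2. By the second property, the difficulty comes from correlation alone.

In the construction, the actions select one version of each of $n$ parties in a secure computation. One selection earns a higher reward. For almost every other selection, the environment correlates the random bits of the selected parties. This correlation cannot be detected by the few selected parties that are necessary, so it is consistent with Condition 1. A failure therefore does not tell the learner which party to replace.

# Supplementary Materials

Section A proves the three theorems. Section B gives two extensions and lists what remains open.

## A Proofs

### A.1 Proof of Theorem 1

**Outline.** We first prove a change-of-measure inequality. Part I shows that on every trajectory the collected reward is at least the sum of the chosen indices minus $\Lambda$. Part II shows that the correct rows remain live and accurate. Part III deduces that the largest index is always at least $\lambda^*-10D\eta_m$.

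For probability vectors $p,p'$, let $H^2(p,p')=\sum_v(\sqrt{p(v)}-\sqrt{p'(v)})^2$.

**Lemma 1.** *For all $p,p'$ and all $g\in[0,1]^W$,*
$$\log\langle p,e^{-g}\rangle\le\tfrac12\log\langle p',e^{-2g}\rangle+4H^2(p,p').$$

*Proof.* Let $f=e^{-g}/\langle p',e^{-2g}\rangle^{1/2}$. Then $0<f\le e$ and $\langle p',f^2\rangle=1$. The latter gives
$$\langle p',f-1\rangle=-\tfrac12\langle p',(f-1)^2\rangle .$$
Put $\Delta=\sqrt p-\sqrt{p'}$, so that $p-p'=2\Delta\sqrt{p'}+\Delta^2$. Coordinatewise,
$$(p-p')(f-1)\le\tfrac12p'(f-1)^2+2\Delta^2+(e-1)\Delta^2 .$$
Sum over coordinates and add the previous identity. This gives $\langle p,f\rangle-1\le(1+e)H^2(p,p')$. Now use $\log x\le x-1$. ∎

#### Part I: The total shortfall

Let $\gamma(t)$ be the index of the level in use at time $t$.

**Lemma 2.** *If AUDIT uses at least one level, then $\sum_{t\le T}\{\gamma(t)-r_t\}\le\Lambda$ on every trajectory.*

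*Proof.* Consider a step $t$ played at level $m$, and evaluate each $g_j$ at the first $j$ coordinates of $X_{t+1}$. If a row $z$ is charged for feature $j$, then (1) and (3) give $g_{j-1}-g_j\le b_z+\ell$. Otherwise $g_{j-1}-g_j\le0$.

By (2), $\eta_m\gamma(t)\le g_0-\phi(X_t)$. Also $g_d=\eta_mr_t+\phi(X_{t+1})$. Hence
$$\eta_m\{\gamma(t)-r_t\}\le\phi(X_{t+1})-\phi(X_t)+\sum_{\text{charges at time }t}(b_z+\ell).\tag{4}$$

We sum (4) over all steps at level $m$ and bound the three kinds of terms.

- A row is charged at most $T$ times. Its first charge has bonus $4\beta_m$. For each $i\ge0$, the charges made while $2^i\le n_z<2^{i+1}$ have total bonus at most $4\beta_m$. So its bonuses sum to at most $4\beta_mJ$.
- The values $\ell$ charged to a row sum to its final debt, which is at most $10\beta_mJ+1$.
- The $\phi$ terms telescope to at most $1/2$ in each epoch. Each row ends at most $J+1$ epochs, so level $m$ has at most $K_m(J+1)+1$ epochs.

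Since $\beta_m\ge2$, the total is at most $16K_m\beta_mJ$. Dividing by $\eta_m$, level $m$ contributes at most $\Lambda/\{(m+1)(m+2)\}$. These contributions sum to at most $\Lambda$. ∎

#### Part II: Correct rows survive

From now on $m$ is the parameter in Condition 1. We write $\eta,\beta,K$ for $\eta_m,\beta_m,K_m$. The claimed bound equals $\Lambda+10D\eta T$, which exceeds $T$ if $D\eta>1/8$. We may therefore assume $D\eta\le1/8$. In particular, AUDIT uses level $m$.

Call a row $z=(j,P_j,w,a)$ of level $m$ with $j\in G$ *correct*, and write $p_z=p_j(\cdot\mid w,a)$.

**Lemma 3.** *With probability at least $1-\delta$, every correct row is live and satisfies $4H^2(\hat p_z,p_z)\le b_z$ at all times.*

*Proof.* Refine the filtration by revealing $X_{t+1}$ one coordinate at a time. Fix a correct row $z$ for feature $j$. Three things are determined before $X_{t+1,j}$ is revealed: whether $z$ is charged at time $t$, the vector $g$ in (3), and $\hat p_z$. When $z$ is charged, Condition 2 says that $X_{t+1,j}$ has conditional law $p_z$.

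By optional skipping, the list of $z$ is therefore an initial segment of an i.i.d. sequence with law $p_z$. The empirical law $\hat p^{(n)}$ of its first $n$ terms satisfies
$$\mathbb P\{\mathrm{KL}(\hat p^{(n)}\|p_z)>\beta/n\}\le(n+1)^We^{-\beta}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Recall that $H^2\le\mathrm{KL}$, and that $H^2\le2\le\beta$ covers the empty list. A union bound over $n\le T$ and at most $K$ rows shows that the accuracy claim fails with probability at most $\delta/2$.

Next, apply Lemma 1 to $g/2$ with $p=p_z$ and $p'=\hat p_z$. At each charge, the conditional mean of $e^{\ell/2}$ is
$$\frac{\langle p_z,e^{-g/2}\rangle}{\langle\hat p_z,e^{-g}\rangle^{1/2}}\le\exp\{4H^2(\hat p_z,p_z)\}.$$
Thus $\exp\sum\{\ell/2-4H^2(\hat p_z,p_z)\}$, summed over the charges of $z$ so far, is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ every correct row satisfies
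$$\sum\ell\le8\sum H^2(\hat p_z,p_z)+2\log(2K/\delta)$$
at all times.

On both events, the debt is at most $2\sum b_z+2\beta\le8\beta J+2\beta\le10\beta J$. So the row is never retired. ∎

#### Part III: The index is nearly optimistic

**Lemma 4.** *On the event of Lemma 3, $\gamma_m\ge\lambda^*-10D\eta$ at the start of every epoch.*

*Proof.* Let $\mathbb E_{x,a}$ denote expectation over the next state $Y$ of the reduced MDP. We first show that whenever $\phi$ depends only on $x_G$,
$$Q_\phi(x,a)\ge-\tfrac12\log\mathbb E_{x,a}\,e^{-2\{\eta r(Y)+\phi(Y)\}}.\tag{5}$$

Define $g_j^*(y_1,\dots,y_j)$ by the right side of (5), with $Y_i$ fixed at $y_i$ for $i\in G$, $i\le j$, and the remaining coordinates drawn from their tables. Then $g_d^*=g_d$. We show $g_j\ge g_j^*$ by downward induction.

If $j\notin G$, then $g_j^*$ does not depend on its last argument. Hence
$$g_{j-1}(y)\ge\min_vg_j(y,v)\ge g_{j-1}^*(y).$$

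If $j\in G$, the correct row $z=(j,P_j,x_{P_j},a)$ is live. With $g=g_j^*(y,\cdot)$, monotonicity gives
$$g_{j-1}(y)\ge\Phi_z(g)\ge-\tfrac12\log\langle p_z,e^{-2g}\rangle=g_{j-1}^*(y).$$
For the middle inequality, consider the two terms in the minimum defining $\Phi_z$. It is immediate for $\max_vg(v)$. For the other term it follows from Lemma 1 and $4H^2(\hat p_z,p_z)\le b_z$. This proves (5).

Now define
$$h(x)=D+\limsup_{n\to\infty}\{V_n(x_G)-n\lambda^*\}\in[0,2D].$$
Taking upper limits in $V_{n+1}(x_G)=\max_a\mathbb E_{x,a}\{r(Y)+V_n(Y)\}$ shows that for each $x$, some action $a$ satisfies
$$\lambda^*+h(x)\le\mathbb E_{x,a}\{r(Y)+h(Y)\}.$$

Put $\theta=2\eta$ and $\phi=-\frac12\log(1-\theta h)$. Since $\theta h\le4D\eta\le1/2$, the function $\phi$ takes values in $[0,1/2]$. For the action above, the inequality $e^{-\theta r}\le1-\theta r+\theta^2/2$ yields
$$\begin{aligned}
\mathbb E_{x,a}\,e^{-2(\eta r+\phi)}&=\mathbb E_{x,a}\,e^{-\theta r}(1-\theta h)\\
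&\le1-\theta\lambda^*-\theta h(x)+\theta^2(2D+\tfrac12)\\
&\le\{1-\theta h(x)\}\{1-\theta\lambda^*+\theta^2(4D+1)\}.
\end{aligned}$$
The last step uses $\lambda^*\ge0$ and $1-\theta h(x)\ge1/2$.

By (5) and $\log(1+s)\le s$,
$$Q_\phi(x,a)-\phi(x)\ge\eta\lambda^*-2\eta^2(4D+1)\ge\eta(\lambda^*-10D\eta).$$
This holds for every $x$, so the lemma follows from (2). ∎

AUDIT plays the level with the largest index. Hence $\gamma(t)\ge\lambda^*-10D\eta$ for all $t$, with probability at least $1-\delta$. Lemma 2 then gives
$$\mathrm{Reg}_T\le\Lambda+10D\eta T=\Lambda+C_mDT/\Lambda.\qquad∎$$

### A.2 Proof of Theorem 2

**Addressing.** Let $q=2^\kappa$ be the largest power of two not exceeding $(d-3)/(3m)$. Since $d\ge9m\ge27$, we have $q\ge2$ and $q\ge d/(7m)$.

The actions are *push 0*, *push 1*, *safe*, and $A-3$ *trial* actions. The state contains a shift register of $m\kappa$ bits. A push action shifts a new bit into it, and the other actions leave it unchanged.

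Split the register into $m$ blocks of length $\kappa$. For each block $i$ and each nonempty binary word $w$ of length at most $\kappa$, add a feature $x_{i,w}$ with update
$$x_{i,w}\leftarrow x_{i,w^-}\cdot\mathbf 1\{\text{bit }|w|\text{ of block }i\text{ equals the last bit of }w\}.$$
Here $w^-$ is $w$ without its last bit, and $x_{i,\emptyset}\equiv1$. All these features, and the register bits, have in-degree at most two.

Start all features at zero. By induction, at most one word of each length is on in each block. From any state, any chosen words $w_1,\dots,w_m$ of length $\kappa$ can be switched on in $(m+1)\kappa$ steps and then kept on.

A *needle* is a tuple $\nu=(w_1,\dots,w_m,a)$ of such words and a trial action. It is *hit* when all the $x_{i,w_i}$ equal one and $a$ is played. There are $(A-3)q^m\ge\max\{N,8\}$ needles, and each step hits at most one.

**Rewards.** Put $\rho=1/D\le1/3$ and $\varepsilon=\min\{1/2,\,ND/(3072\Lambda)\}$. In the instance $M_0$, let $\theta_t=0$ if $a_t$ is safe and $\theta_t=-\varepsilon$ otherwise. The instance $M_\nu$ differs only in that $\theta_t=\varepsilon$ when $\nu$ is hit.

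Add three features, which form a variant of the two-state instance of Jaksch et al. (2010). The features $Z^\pm_{t+1}$ are conditionally independent Bernoulli variables with means $\rho(1\pm\theta_t)$. The third is
$$Y_{t+1}=(1-Y_t)Z_t^++Y_t(1-Z_t^-),$$
and the reward is $r_t=Y_{t+1}$. We have used at most $3mq+3\le d$ features; make the rest constant. All in-degrees are at most $3$ in $M_0$ and at most $m$ in $M_\nu$.

Since $Y_{t+1}$ is $\mathcal F_t$-measurable,
$$\mathbb E\,r_{t+1}=(1-2\rho)\,\mathbb E\,r_t+\rho(1+\mathbb E\,\theta_t).$$
Summing gives, for every policy, initial state and $n$,
$$\Big|\sum_{t\le n}\mathbb E\,r_t-\frac12\sum_{t\le n}(1+\mathbb E\,\theta_t)\Big|\le\frac D2.\tag{6}$$

Thus Condition 3 holds in $M_0$ with $\lambda^*=1/2$. It holds in $M_\nu$ with $\lambda^*=(1+\varepsilon)/2$, because reaching the needle costs at most a further $\varepsilon(m+1)\kappa\le D/2$. So $M_0\in\mathfrak M(3)$ and $M_\nu\in\mathfrak M(m)$.

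**Change of measure.** Let $T'$ count the steps with a non-safe action, and let $T_\nu$ count the hits of $\nu$. By (6),
$$\Lambda\ge\frac\varepsilon2\,\mathbb E_0T'-\frac D2,$$
so $\mathbb E_0T'\le3\Lambda/\varepsilon$. Since $\sum_\nu T_\nu\le T'\le T$, some needle satisfies
$$\mathbb E_0T_\nu\le\min\{3\Lambda/(\varepsilon N),\ T/8\}.$$

For Bernoulli laws, $\mathrm{kl}(a,b)\le(a-b)^2/\{b(1-b)\}$. Each hit therefore contributes at most $32\rho\varepsilon^2$ to the divergence between the trajectory laws. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\nu)\le\frac{96\varepsilon\Lambda}{ND}\le\frac1{32}.$$
Pinsker's inequality bounds the total variation distance by $1/8$, so $\mathbb E_\nu T_\nu\le T/4$. Applying (6) in $M_\nu$,
$$\mathbb E_\nu\mathrm{Reg}_T\ge\frac\varepsilon2\cdot\frac{3T}4-\frac D2 .$$
Substituting the value of $\varepsilon$ gives the claim. ∎

### A.3 Proof of Theorem 3

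**Outline.** We construct one circuit for each hidden string $\tau$, and one law on its random inputs for each string $\sigma$ that the learner can select. Under this law, the values of all gates are independent of $\tau$ (Lemma 5). Yet the inputs that can influence the output of circuit $\tau$ are uniform, unless $\sigma$ agrees with $\tau$ in many places (Lemma 6). We then turn the circuits into MDPs. Arithmetic on bits is over $\mathbb F_2$.

#### A.3.1 A protocol

Let $k\ge4$ and $n=10k-1$. We need a linear code $\mathcal C\subseteq\mathbb F_2^{\{0,\dots,n\}}$ of dimension $5k$ such that $\mathcal C$ and $\mathcal C^\perp$ both have minimum distance greater than $k$.

To find one, take $\mathcal C=\{(x,xM)\}$ for a uniform $5k\times5k$ matrix $M$, so that $\mathcal C^\perp=\{(yM^\top,y)\}$. A nonzero word lies in each code with probability at most $2^{-5k}$. There are at most $2^{4.7k}$ words of weight at most $k$, and $2\cdot2^{-0.3k}<1$. So such a code exists. By duality, any $k$ coordinates of a uniform word of either code are independent and uniform.

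A *seed* is a triple $\omega=(u,v,p)\in\mathcal C\times\mathcal C^\perp\times\mathbb F_2^n$, stored as $10k+n$ bits using bases of the two codes. For $j\in[n]$, define
$$\mathrm{msg}_j(\omega)=(u_j,v_j,p_j),\qquad \mathrm{out}\big((s_1,s_2,s_3),\omega\big)=s_1s_2+s_3+\sum_{l}p_l .$$
Given seeds $\omega^i=(u^i,v^i,p^i)$ for $i\in[n]$, put $U=\sum_iu^i$, $V=\sum_iv^i$ and
$$y_j=\mathrm{out}\Big(\sum_i\mathrm{msg}_j(\omega^i),\ \omega^j\Big)=U_jV_j+\sum_ip^i_j+\sum_lp^j_l .$$
Every bit $p^i_j$ occurs twice in $\sum_jy_j$, and $U$ is orthogonal to $V$. Hence
$$\sum_{j=1}^ny_j=U_0V_0.\tag{7}$$

#### A.3.2 The circuits

Below, $i,j$ range over $[n]$ and $c,e$ over $[64]$. The inputs are a string $\sigma\in[64]^n$ and the following *random inputs*: seeds $\omega_{i,c}$, triples $\xi_{i,c,j,e}\in\mathbb F_2^3$, and bits $\zeta_{j,e}$.

For $\tau\in[64]^n$, circuit $\tau$ computes
$$R_{i,c,j,e}=\begin{cases}0,&e\ne\sigma_j,\\ \mathrm{msg}_j(\omega_{i,c}),&e=\sigma_j,\ c=\sigma_i,\\ \xi_{i,c,j,e},&e=\sigma_j,\ c\ne\sigma_i,\end{cases}\qquad\qquad \bar R_{i,j,e}=R_{i,\tau_i,j,e},$$
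$$O_{j,e}=\begin{cases}\mathrm{out}\big(\sum_i\bar R_{i,j,e},\ \omega_{j,e}\big),&e=\sigma_j,\\ \zeta_{j,e},&e\ne\sigma_j,\end{cases}\qquad\qquad \bar O_j=O_{j,\tau_j}.$$
Its output is $1+\sum_j\bar O_j$. Only the copy gates $\bar R$ and $\bar O$ depend on $\tau$.

Implement each expression by gates of fan-in at most two that read only its stated arguments. Then the random inputs that are ancestors of the output are among
$$\omega_{i,\tau_i},\qquad\xi_{i,\tau_i,j,\tau_j},\qquad\zeta_{j,\tau_j}\qquad(i,j\in[n]).\tag{8}$$

We make the circuit layered, so that every gate reads only the preceding layer. Computing the codewords of all seeds takes $O(n^2)$ balanced parity trees, each with $O(n)$ gates. The remainder has $O(n^2)$ gates and depth $O(\log n)$. Inserting copy gates to align its layers costs $O(n^2\log n)$. The circuit therefore has $O(k^3)$ gates and depth $L=O(\log k)$, with the same layout for all $\tau$.

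#### A.3.3 The correlated inputs

For each $\sigma$, define a law $\mu_\sigma$ on the random inputs as follows.

1. Draw independent uniform seeds $\omega^1,\dots,\omega^n$ and condition on $U_0=1$. Set $\omega_{i,\sigma_i}=\omega^i$.
2. Set $\xi_{i,c,j,\sigma_j}=\mathrm{msg}_j(\omega^i)$ for all $c\ne\sigma_i$.
3. Set $\zeta_{j,e}=y_j$ for all $e\ne\sigma_j$.
4. Draw all remaining bits independently and uniformly.

**Lemma 5.** *On input $\sigma$ and any point in the support of $\mu_\sigma$, the value of every gate is the same for all $\tau$. Under $\mu_\sigma$ the output is a fair bit.*

*Proof.* For every $c$, the value $R_{i,c,j,e}$ is $\mathrm{msg}_j(\omega^i)$ if $e=\sigma_j$ and zero otherwise. So $\bar R$ does not depend on $\tau$. It follows that $O_{j,e}=y_j$ for every $e$, so $\bar O$ does not depend on $\tau$ either. By (7), the output is $1+V_0$, which is uniform. ∎

**Lemma 6.** *Let $S=\{i:\sigma_i=\tau_i\}$. If $|S|<k$, then under $\mu_\sigma$ the bits in (8) are independent and uniform.*

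*Proof.* Apart from bits drawn in item 4, the list (8) consists of
$$\mathcal V=\Big((\omega^i)_{i\in S},\ \big(\mathrm{msg}_j(\omega^i)\big)_{i\notin S,\,j\in S}\Big)\qquad\text{and}\qquad(y_j)_{j\notin S}.$$

First omit the conditioning on $U_0$. The set $S\cup\{0\}$ has at most $k$ elements. So the bits of $\mathcal V$, together with $(u^i_0,v^i_0)_{i\notin S}$, are independent and uniform. Since $S\ne[n]$, the triple $(\mathcal V,U_0,V_0)$ is uniform. After conditioning on $U_0=1$, the pair $(\mathcal V,V_0)$ is still uniform.

Next consider the bits $p^i_j$ with $i,j\notin S$ and $i\ne j$. They are uniform and independent of all other seed bits, and $(\mathcal V,U_0,V_0)$ does not involve them. Flipping $p^i_j$ flips exactly $y_i$ and $y_j$. Given all other seed bits, $(y_j)_{j\notin S}$ is therefore uniform subject to the value of its sum.

By (7), this sum is $V_0+\sum_{j\in S}y_j$. Each $y_j$ with $j\in S$ is a function of $\mathcal V$. So the sum is uniform given $\mathcal V$, and hence so is the whole vector $(y_j)_{j\notin S}$. ∎

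Every single random input bit is also uniform under $\mu_\sigma$. Indeed, each $\omega^i$ is marginally uniform, which covers items 1 and 2. Lemma 6 with $S=\emptyset$ covers item 3.

#### A.3.4 The MDPs

The state of $M_\tau$ consists of a shift register of $6n$ bits, which encodes $\sigma_t\in[64]^n$, and one feature for each input bit and each gate of circuit $\tau$. The actions are *push 0*, *push 1* and *hold*. In one step, the following happen simultaneously.

- The register is updated according to the action.
- The $\sigma$-input of the circuit copies $\sigma_t$.
- The random inputs are drawn afresh. Their law is $\mu_{\sigma_t}$ if $\sigma_t$ agrees with $\tau$ in fewer than $k$ places, and uniform otherwise.
- Each gate is evaluated on the current values of the preceding layer.

The reward is the output gate. Thus $r_{t+L}$ is the output of the circuit on $\sigma_t$ and the random inputs drawn at step $t$.

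For the initial state, fix some $\sigma$ and a point in the support of $\mu_\sigma$ with output zero. Put $\sigma$ in the register, and give every input and gate its value at this point. By Lemma 5, this state does not depend on $\tau$.

Choose $k=\Theta(d^{1/3})$ so that at most $d$ features are used, and pad with constant features.

**Properties 1 and 2.** Every deterministic feature has at most two parents, and every random input bit is marginally uniform in every state. This proves property 2.

Let $G$ consist of the register, the output gate and all ancestors of that gate. By Lemma 6, the random inputs in $G$ are drawn independently and uniformly in every state. So Condition 1 holds with $m=2$.

Let $f_\tau(\sigma)$ be the mean output of circuit $\tau$ under uniform random inputs. In the reduced MDP, the conditional mean of $r_{t+L}$ given the history at time $t$ is $f_\tau(\sigma_t)$. Any $\sigma$ can be loaded in $6n$ steps and then held. Hence Condition 3 holds with $\lambda^*=\max_\sigma f_\tau(\sigma)$ and $D=6n+L=O(d^{1/3})$.

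When $\sigma=\tau$, the circuit runs the protocol on the independent uniform seeds $\omega_{i,\tau_i}$. By (7),
$$\lambda^*\ge f_\tau(\tau)=\mathbb P(U_0V_0=0)=\frac34.$$

**Property 3.** Let $M_\circ$ be the reference process that has the same initial state, uses any fixed one of the circuits, and always draws from $\mu_{\sigma_t}$. By Lemma 5, every learner has expected total reward at most $T/2$ in $M_\circ$.

By the same lemma, the learner's trajectories in $M_\circ$ and $M_\tau$ can be coupled to coincide until the first time that $\sigma_t$ agrees with $\tau$ in at least $k$ places.

Draw $\tau$ uniformly, independently of the trajectory in $M_\circ$. For each $t$, the probability of such an agreement is at most
$$\binom nk64^{-k}\le\Big(\frac{10e}{64}\Big)^k\le2^{-k}.$$
For $T\le2^{k-3}$, the two trajectories therefore differ with probability at most $1/8$. Averaged over $\tau$, the expected total reward in $M_\tau$ is at most $T/2+T/8$. So some $\tau$ satisfies
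$$\mathbb E\,\mathrm{Reg}_T\ge\frac{3T}4-\frac{5T}8=\frac T8.\qquad∎$$

## B Extensions and Discussions

**Extension I: Unknown rewards.** In the standard factored model, the reward is an average of observed local rewards in $[0,1]$. Each has an unknown parent set and is conditionally independent of the others and of the next state. The learner can round each local reward to a bit with the same mean and append these bits to the state. Their average is a known function of the enlarged state, and all expected rewards are unchanged. Theorem 1 then applies, with $d$ increased by the number of local rewards and $m$ also bounding their in-degrees.

**Extension II: Factored actions.** If the action is a vector and each table reads only a few of its coordinates, a row can specify those coordinates in place of the whole action. The proof of Theorem 1 uses only the number of rows and the presence of the correct ones. It therefore holds with $K_m$ replaced by the new count.

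**Discussion: What remains open.** Theorems 1 and 2 differ by a factor of order $d$ in the trade-off, or $\sqrt d$ in the regret for known $m$. The hard instances satisfy Condition 3 but contain transient states, and we have not shown the lower bounds for MDPs that communicate on the whole product space. We do not know the best exponent in Theorem 3. Finally, it is open whether the guarantee of Theorem 1 can be achieved with polynomially many calls to a standard planner for factored MDPs.
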